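# HIERARCHICAL PRIORITY ASSIGNMENT WITH ANY NUMBER OF HARD CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single server is shared in discrete time by $K+1$ classes of customers. We show that every vector of mean workloads attained by a nonidling schedule, even one that knows the future, is attained exactly by a binary tree of coins with fixed biases. It is also attained by hierarchical generalized processor sharing with fixed weights. The traffic is arbitrary, provided the mean total workload is finite.

For i.i.d. arrivals with finite variance, geometric service requirements and load below one, we deduce the structure of the optimal policy under $m$ hard constraints on the average line lengths. In each slot the policy draws one of at most $m+1$ priority orders, without regard to the state or the past. Under a third moment condition, a tree that meets any achievable target within $\varepsilon$ can be computed from sampled busy periods, in time polynomial in $K$, $1/\varepsilon$ and the third moment of the busy period. The existence result extends to networks with class-independent service and routing. With a different kind of coin and a nonconstructive proof, it also extends to the nonpreemptive M/G/1 queue.

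## KEYWORDS

Queueing Theory; Constrained Optimal Control; Conservation Laws; Generalized Processor Sharing; Submodular Functions.

## I. INTRODUCTION

We study a queue in slotted time whose single server is shared by the customer classes $I=\{0,\dots,K\}$, $K\ge1$. The vectors $A(t)=(A_0(t),\dots,A_K(t))$ count the arrivals in successive slots. They are i.i.d. with finite second moments, and their components may be dependent. A class-$k$ customer who is served during a slot leaves at its end with probability $\mu_k\in(0,1]$. The class to be served is selected anew in each slot by a policy $u$, which may randomize, idle, and use the whole past. We write $\lambda_k=E[A_k(t)]$ and assume $\rho:=\sum_k\lambda_k/\mu_k<1$.

Let $N_k(s)$ be the class-$k$ line length at the start of slot $s$. Given coefficients $c_{jk}\ge0$ and an initial state $n$, put

$$C^j_n(u):=\limsup_t\ t^{-1}E_u\Big[\sum_{s=1}^t\sum_{k\in I}c_{jk}N_k(s)\ \Big|\ N(1)=n\Big],\qquad j=0,\dots,m. \tag{1.1}$$

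The problem is to

$$\text{minimize } C^0_n(u)\quad\text{subject to}\quad C^j_n(u)\le\alpha_j,\quad j=1,\dots,m. \tag{1.2}$$

Nain and Ross [13] solved the case of one constraint, placed on one class. Their optimal policy tosses the same biased coin in every slot to settle the order of two neighboring classes. The server only needs to know which queues are nonempty, and the bias is the root of one monotone equation. For independent geometric arrivals they computed it, in two special cases, by way of a boundary value problem.

With several constraints the optimal *value* is well understood. The achievable performance vectors form the base of a polymatroid [4], [7], [18], so such problems reduce to linear programs; see Ross and Chen [15] and, for networks, Ross and Yao [16]. The standard ways of *realizing* a point of this polytope give up the simplicity of the coin. Altman and Shwartz [1] and Li and Neely [10] change the priority order only between busy periods. The parametrized families of Mitrani and Hine [11] and of Federgruen and Groenevelt [7] use the line lengths or the waiting times. For two classes, a fixed coin is known to reach the whole polytope [13], [9].

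The fluid counterpart of the coin is generalized processor sharing (GPS) [14], and its version on a tree is hierarchical GPS [3]. Vanlerberghe, Walraevens, Maertens and Bruneel [19] proposed hierarchical GPS because it is easier to optimize, the upper level being unaffected by the lower one. For three classes they calculated its performance region, as a subset of that of GPS.

In this paper we show that a hierarchy loses nothing, for any number of classes, if the tree is chosen to suit the target. To describe the resulting policy, write the classes in a list $\sigma$ and put numbers $q_1,\dots,q_K\in[0,1]$ in the gaps between neighbors. In each slot, the policy $f_{\sigma,q}$ draws a uniform variable $U$, *cuts the list at every gap with $q_i\ge U$, and reverses each piece*. It then serves the first nonempty class. For example, with $\sigma=0123$ and $q=(0.3,\,0.9,\,0.6)$, the orders $0123$, $1023$, $1032$, $3210$ have probabilities $0.3,\,0.3,\,0.3,\,0.1$.

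Our results are as follows.

i) For arbitrary arrival and capacity processes with finite mean total workload, the mean workloads of any nonidling schedule are reproduced exactly by a tree of fixed coins, and also by hierarchical GPS (Theorem 3.1).

ii) If (1.2) is feasible, it is solved by a policy $f_{\sigma,q}$ in which at most $m$ of the $q_i$ differ from 1 (Theorem 3.2). For $m=1$ this is the structure found in [13].

iii) The tree and its biases can be computed to accuracy $\varepsilon$ in time polynomial in $K$ and $1/\varepsilon$. This is done for a given finite trace, and for the above queue when the arrivals have third moments (Theorems 4.1 and 4.2).

iv) In a stable network with geometric service and Markovian routing, both class-independent, some optimal policy runs one and the same tree independently at every station (Theorem 5.2).

The idea is to solve a two-class problem for every division of the classes into two groups, and to place at the root the division that needs the most biased coin. A sample path comparison shows that the target then remains achievable inside both groups. Recursing on an extremal set is the pattern of Fujishige's decomposition algorithm [8]. Here, however, the set function being optimized is not submodular, and the subproblems are not minors of the polymatroid.

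We know of no earlier result of type i) or iii) for a general number of classes. We do not obtain closed forms for the biases, and we claim no polynomial algorithm for networks.

Section II contains the sample path comparison, and Section III the structure theorems. The biases are computed in Section IV. Networks are treated in Section V and nonpreemptive service in the Appendix.

## II. SAMPLE PATH BEHAVIOR

Our construction passes to groups of classes that see an irregular server, so we need a setting that is closed under this operation. For a vector $x$ and a set $S$ of classes, write $x_S:=\sum_{k\in S}x_k$.

A *system* is a finite set $I$ of classes together with nonnegative random variables $a_k(t)$ (arriving work), $r(t)$ (capacity) and $w(t)$ (cost weight). Their joint distribution is arbitrary. A *schedule* is a family of random variables $d_k(t)$ such that

$$X(1)=a(0),\quad X(t+1)=X(t)-d(t)+a(t),\quad 0\le d_k(t)\le X_k(t),\quad d_I(t)\le r(t). \tag{2.1}$$

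A schedule may depend on the future. It is *nonidling* if $d_I(t)=\min\{X_I(t),r(t)\}$ for all $t$. It *serves $S$ first* if $d_S(t)=\min\{X_S(t),r(t)\}$ for all $t$. Its *performance* is the vector

$$x_k:=E\Big[\sum_{t\ge1}w(t)X_k(t)\Big],\qquad k\in I.$$

Finite horizons and discounting are particular choices of $w$. So are equilibrium means, as we shall see in Section III.

Define

$$Z^S(1):=a_S(0),\qquad Z^S(t+1):=(Z^S(t)-r(t))^++a_S(t),\qquad b(S):=E\Big[\sum_t w(t)Z^S(t)\Big].$$

We always assume $b(I)<\infty$. For a set function $g$ with $g(\emptyset)=0$, let

$$P(g):=\{x:\ x_S\ge g(S)\text{ for all }S\subseteq I,\ \ x_I=g(I)\}.$$

The following conservation law is classical (e.g. [18]).

**Theorem 2.1.** *Every schedule satisfies $X_S(t)\ge Z^S(t)$, with equality if it serves $S$ first. In particular, the performance of a nonidling schedule lies in $P(b)$. The function $b$ is supermodular.*

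**Proof.** The first claim follows by induction from $d_S\le\min\{X_S,r\}$. Next,

$$Z^S(t)=\max_{0\le s<t}\Big\{\sum_{i=s}^{t-1}a_S(i)-\sum_{i=s+1}^{t-1}r(i)\Big\}.$$

Take a maximizer for $R$ and one for $S$. Using the smaller for $R\cup S$ and the larger for $R\cap S$ gives $Z^{R\cup S}+Z^{R\cap S}\ge Z^R+Z^S$. ∎

We use three standard facts about a supermodular function $g$ with $g(\emptyset)=0$ ([6], [17, Chapters 44–45]).

(E1) For every vector $x$,

$$\min_{y\in P(g)}\ \sum_k(y_k-x_k)^+=\max_{S\subseteq I}\ \big(g(S)-x_S\big). \tag{2.2}$$

(E2) A minimizer and a maximizer in (2.2) can be found in polynomial time, with a number of evaluations of $g$ that is polynomial in $|I|$. If $x$ and the values of $g$ are multiples of $1/D$, then $y$ can be taken to be so as well.

(E3) For $x\in P(g)$, call $S$ *tight* if $x_S=g(S)$. The incidence vectors of a maximal chain of tight sets span those of all tight sets.

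We now define the policies. A node of a tree, with set of classes $J$ and bias $q$, offers a fraction $\theta^J_q(t)$ of its capacity to its left child. We consider three *sharing rules*:

- *fluid sharing*: $\theta^J_q(t)=q$;
- *independent coins*: $\theta^J_q(t)=\mathbf 1(U^J(t)\le q)$, where the $U^J(t)$ are uniform on $(0,1)$ and independent of each other and of the given system;
- *common draw*: the same, with a single variable $U(t)$ in place of all the $U^J(t)$.

In each case $\theta_0=0$ and $\theta_1=1$, and $q\mapsto\theta_q(t)$ is almost surely continuous at any given $q$. The arguments of this section and Theorem 3.1 use no independence, so they apply equally to the subsystems defined below.

Write $\theta=\theta^I_q(t)$. The *split* $(S,q)$ serves the two groups $S$ and $I\setminus S$ according to

$$d_S=\min\big\{X_S,\ \max\{\theta r,\ r-X_{I\setminus S}\}\big\},\qquad d_{I\setminus S}=\min\{X_I,r\}-d_S. \tag{2.3}$$

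Thus the groups are offered $\theta r$ and $(1-\theta)r$, and each may take what the other cannot use. Since $X_I=Z^I$, we get

$$X_S(t+1)=\min\big\{(X_S(t)-\theta_q(t)r(t))^+,\ (Z^I(t)-r(t))^+\big\}+a_S(t). \tag{2.4}$$

This recursion does not depend on how either group uses its service. Let $F(S,q)$ be the resulting performance $x_S$. In agreement with (2.4), put $F(\emptyset,q)=0$ and $F(I,q)=b(I)$.

A split defines two *subsystems*, on $S$ and on $I\setminus S$. They have the same arrivals and weights as before, and capacities $d_S(t)$ and $d_{I\setminus S}(t)$. We mark their quantities by one and two primes, so that $b'(S)=F(S,q)$ and $b''(I\setminus S)=b(I)-F(S,q)$. Nonidling schedules of the two subsystems combine into a nonidling schedule of the system. Put

$$G(R):=b'(R\cap S)+b''(R\setminus S),\qquad R\subseteq I. \tag{2.5}$$

Then $G$ is supermodular and $P(G)=P(b')\times P(b'')$.

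A *hierarchy* is a split into two nonempty groups, followed by a hierarchy in each subsystem. A single class is simply served without idling. A hierarchy is therefore an ordered binary tree with leaf set $I$ and a bias at each internal node. Under fluid sharing it is hierarchical GPS. Under either kind of coin it uses a random priority order, in which the left classes of each node precede the right ones exactly when $\theta=1$ at that node.

**Theorem 2.2.** *The function $F(S,\cdot)$ is continuous and nonincreasing, with*

$$F(S,1)=b(S),\qquad F(S,0)=b(I)-b(I\setminus S). \tag{2.6}$$

*If a nonidling schedule satisfies*

$$d_R(t)\ge\min\{X_R(t),\ \theta_q(t)r(t)\}\quad\text{for all }t, \tag{2.7}$$

*then its performance satisfies $x_R\le F(R,q)$.*

**Proof.** The right side of (2.4) is continuous in $(X_S,\theta)$, nondecreasing in $X_S$ and nonincreasing in $\theta$. Since $X_S\le Z^I$, dominated convergence gives the continuity of $F(S,\cdot)$, and monotonicity is clear. The split serves $S$ first if $q=1$, and $I\setminus S$ first if $q=0$. This gives (2.6).

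Under (2.7) we have $X_R-d_R\le(X_R-\theta r)^+$. We also have $X_R-d_R\le X_I-d_I=(Z^I-r)^+$. Hence $X_R$ satisfies (2.4), written for $R$, with $\le$ in place of $=$. By induction it stays below the solution of that recursion. ∎

The next result is the key to the construction. Call $R$ *comparable* with $S$ if $R\subseteq S$ or $R\supseteq S$.

**Theorem 2.3.** *Fix a split $(S,q)$. For every $R$ comparable with $S$,*

$$G(R)\le F(R,q). \tag{2.8}$$

*Under a common draw, moreover, $F'(R,q)\le F(R,q)$ for $R\subseteq S$, and $F(S,q)+F''(R\setminus S,q)\le F(R,q)$ for $R\supseteq S$.*

**Proof.** By (2.3), $d_S\ge\min\{X_S,\theta r\}$.

If $R\subseteq S$, serve $R$ first in the subsystem on $S$. Then $x_R=G(R)$, and

$$d_R=\min\{X_R,d_S\}\ge\min\{X_R,\theta r\}.$$

If $R\supseteq S$, serve $R\setminus S$ first in the subsystem on $I\setminus S$. Again $x_R=G(R)$, and

$$d_R=d_S+\min\{X_{R\setminus S},\,d_{I\setminus S}\}=\min\{d_S+X_{R\setminus S},\ d_I\}.$$

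Both terms in the last minimum are at least $\min\{X_R,\theta r\}$. So (2.7) holds in both cases, and Theorem 2.2 gives (2.8).

Under a common draw, use instead the split $(R,q)$, respectively $(R\setminus S,q)$, in the subsystem. In slots with $\theta_q(t)=1$ it acts as above. In the other slots (2.7) is void. Theorem 2.2 therefore applies again. ∎

## III. THE STRUCTURE OF THE OPTIMAL HIERARCHY

**Theorem 3.1.** *Consider any system with $b(I)<\infty$ and any of the three sharing rules. Every $x\in P(b)$ is the performance of a hierarchy. The hierarchy can be chosen with both of the following properties.*

*a) If $\emptyset\ne S_1\subsetneq\dots\subsetneq S_l=I$ is a given chain of tight sets, then at least $l-1$ biases equal 1.*

*b) Under a common draw, the biases are nonincreasing along every path from the root.*

**Proof.** We use induction on $|I|$, the case $|I|=1$ being trivial. Define

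$$h(q):=\min_{\emptyset\ne R\subsetneq I}\big(x_R-F(R,q)\big). \tag{3.1}$$

By Theorem 2.2, $h$ is continuous and $h(1)\ge0$. For every $R$,

$$F(R,0)=b(I)-b(I\setminus R)\ge x_I-x_{I\setminus R}=x_R,$$

so $h(0)\le0$. Choose $q$ with $h(q)=0$, let $S$ attain the minimum in (3.1), and place the split $(S,q)$ at the root.

We have $x_S=F(S,q)=b'(S)$, and hence $x_{I\setminus S}=b''(I\setminus S)$. For $R\subseteq S$, inequality (2.8) gives

$$x_R\ge F(R,q)\ge b'(R).$$

For $R\subseteq I\setminus S$ it gives

$$x_R=x_{S\cup R}-x_S\ge F(S\cup R,q)-F(S,q)\ge b''(R).$$

The restrictions of $x$ thus lie in $P(b')$ and $P(b'')$. By induction they are attained by hierarchies of the subsystems, and the first claim follows.

For a), if $l\ge2$ then $h(1)=0$, and we may choose the split $(S_{l-1},1)$. This split serves $S_{l-1}$ first, so $b'(R)=b(R)$ for $R\subseteq S_{l-1}$. The chain $S_1,\dots,S_{l-1}$ is then tight in the left subsystem, and the induction continues.

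For b), suppose that $h(p)\ge0$ for some $p$. Then the zero $q$ of $h$ can be chosen in $[0,p]$. By the last part of Theorem 2.3, the two displays above remain valid with $F'(R,q)$ and $F''(R,q)$ in place of $b'(R)$ and $b''(R)$. Hence $h'(q)\ge0$ and $h''(q)\ge0$ in those subsystems that have at least two classes. We start with $p=1$ and pass $p=q$ to the children. The nodes used for a) have only ancestors of bias 1, so the two requirements are compatible. ∎

**Remark 3.1.** Once the tree is known, each bias solves one monotone equation $F(S,q)=x_S$, in which only the biases above it appear. At the root this is a two-class problem of the kind studied in [13].

We return to the queue of Section I. Give each customer its geometric service requirement on arrival, unseen by the policy, and serve each class in order of arrival. Let $a_k(t)$ be the class-$k$ work arriving in slot $t$, and let $r(t)=1$. Given the observed history, the residual requirements are geometric. Hence under every policy

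$$E[X_k(t)]=E[N_k(t)]/\mu_k. \tag{3.2}$$

Start the queue empty and let $\tau:=\min\{t\ge1:Z^I(t+1)=0\}$. We call the slots $1,\dots,\tau$ a *cycle*. Its length depends only on the arriving work, and $\tau$ is distributed as $1+\tau_1+\dots+\tau_{a_I(1)}$ with independent copies $\tau_i$. We have $E[\tau]=1/(1-\rho)$ and $E[\tau^2]<\infty$ [2]. The total workload falls by at most one per slot, so its sum over a cycle is at most $\tau^2$.

Take $w(t):=(1-\rho)\mathbf 1(t\le\tau)$. By the renewal reward theorem, the performance of a hierarchy of coins in this system is its vector of equilibrium mean workloads. Likewise $b(S)$ is the equilibrium mean of $Z^S$, which the Pollaczek–Khinchine formula gives as

$$b(S)=\frac{\operatorname{Var}(a_S(1))+\rho_S(1-\rho_S)}{2(1-\rho_S)},\qquad \rho_k:=\lambda_k/\mu_k. \tag{3.3}$$

From any initial state the time to empty has a finite second moment. The Cesàro averages of $E[X_k(t)]$ and $E[Z^S(t)]$ therefore converge to these same values.

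Consider the linear program

$$\text{minimize }\sum_kc_{0k}\mu_kx_k\quad\text{over }x\in P(b)\ \text{ with }\ \sum_kc_{jk}\mu_kx_k\le\alpha_j,\quad j=1,\dots,m. \tag{3.4}$$

**Theorem 3.2.** *Consider the queue of Section I. If (3.4) is infeasible, then no policy meets the constraints from any initial state. Otherwise some policy $f_{\sigma,q}$, with at most $m$ of the $q_i$ different from 1, solves (1.2) for every initial state. This policy uses at most $m+1$ priority orders. There is also an optimal hierarchy of independent coins with at most $m$ biases different from 1.*

**Proof.** Fix a policy $u$ and an initial state $n$, and put $y^t:=t^{-1}\sum_{s\le t}E[X(s)]$. By Theorem 2.1, $y^t_S\ge b(S)-\delta_t$ for all $S$, where $0\le\delta_t\to0$. By (E1) there are points $x^t\in P(b)$ with $x^t_k\le y^t_k+\delta_t$ for all $k$. Let $x$ be a limit point of $(x^t)$. Since $c_{jk}\ge0$, equation (3.2) gives

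$$\sum_kc_{jk}\mu_kx_k\le C^j_n(u),\qquad j=0,\dots,m.$$

Thus (3.4) is feasible if some policy is, and its value is a lower bound for (1.2).

Now let $x$ be an optimal vertex of (3.4). It has $K+1$ linearly independent active constraints, of which at least $K+1-m$ come from tight sets. By (E3) there is a chain of at least $K+1-m$ nonempty tight sets ending in $I$. Theorem 3.1 gives a hierarchy with performance $x$ in which at least $K-m$ of the $K$ biases equal 1. It attains the lower bound from every initial state.

It remains to identify this hierarchy in the case of a common draw. Let $\sigma$ list the leaves from left to right. Give each gap the bias of the lowest common ancestor of its two neighbors; this is a bijection between gaps and internal nodes. By b), the nodes with bias less than $U(t)$ make up complete subtrees. These subtrees are reversed, and all other nodes keep their orientation. The result is $f_{\sigma,q}$. Its order changes only when $U(t)$ crosses one of at most $m$ values. ∎

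**Remark 3.2.** The tree must be allowed to depend on the target. Let $K+1$ be even, and suppose that for any two classes a slot can bring exactly one customer of each and nobody else. Under a random priority order, a set $S$ is then tight if and only if it almost surely comes first. Indeed, if $j\notin S$ can precede $i\in S$, a cycle that starts with these two customers can make $X_S>Z^S$.

Now divide the classes into pairs and order the pairs. Let $x$ be the average performance of the static rules that respect this order. A hierarchy of coins attaining $x$ must respect the order of the pairs and must use both orders within each pair. This forces each pair to be two sibling leaves. So at least $1\cdot3\cdots K$ different trees are needed to cover $P(b)$.

## IV. THE COMPUTATION OF THE BIAS FACTORS

The proof of Theorem 3.1 is not yet an efficient algorithm, because (3.1) is a minimum over exponentially many sets. Submodular minimization does not apply to it directly: $F(\cdot,q)$ is supermodular at $q=1$ but submodular at $q=0$. We work instead with the supermodular function $G$ of (2.5), which agrees with $F(\cdot,q)$ at $S$ and satisfies (2.8).

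Fix an integer $L\ge1$ and a tolerance $\eta>0$. A *grid hierarchy* is one whose biases are multiples of $1/L$. Given a system with at least two classes and a target $x\in P(b)$, proceed as follows.

*Step 0.* Let $q=0$ and let $S$ be any nonempty proper subset of $I$.

*Step 1.* Form $G$ for the split $(S,q)$. Maximize $G(R)-x_R$ over the sets $R$ comparable with $S$. If the maximum exceeds $\eta$, and is attained at $R$, replace $(S,q)$ by $(R,q+1/L)$ and repeat Step 1.

*Step 2.* Otherwise place $(S,q)$ at the root. Find $y\in P(G)$ minimizing $\sum_k(y_k-x_k)^+$. Apply the procedure to each subsystem, with the restriction of $y$ as target.

**Theorem 4.1.** *Consider a system with $K+1$ classes and a target $x\in P(b)$. The procedure stops after at most $L\cdot\mathrm{poly}(K)$ evaluations of the performance of a grid hierarchy.*

*Suppose that, in every grid hierarchy, raising the bias of a node by $1/L$ changes the total performance of its left classes by at most $\eta$. Then the performance $x^*$ of the output satisfies $\|x^*-x\|_1\le4K\eta$.*

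**Proof.** Suppose Step 1 finds $R$ with $G(R)>x_R+\eta$. Then $R\ne\emptyset,I$, and (2.8) gives

$$F(R,q)>x_R+\eta. \tag{4.1}$$

Since $F(R,1)=b(R)\le x_R$, this forces $q<1$. So Step 1 is executed at most $L+1$ times at each of the $K$ nodes.

Each execution consists of two applications of (E2), one to the subsets of $S$ and one to its supersets. Step 2 is one more application. Serving a set first is a split with bias 1, so each value of $G$ is read off from a grid hierarchy. This proves the first claim.

Under the hypothesis on $\eta$, the inequality $F(S,q)\ge x_S$ holds throughout. It holds at Step 0 by (2.6), and (4.1) gives $F(R,q+1/L)>x_R$.

At Step 2 we therefore have $G(S)\ge x_S$, and $G(R)-x_R\le\eta$ for all comparable $R$. For an arbitrary $R$, definition (2.5) gives $G(R)=G(R\cap S)+G(R\cup S)-G(S)$. The same identity holds for $x$, so

$$G(R)-x_R\le2\eta\qquad\text{for all }R\subseteq I.$$

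By (E1), $\sum_k(y_k-x_k)^+\le2\eta$. Since $y_I=x_I$, it follows that $\|y-x\|_1\le4\eta$. The target thus moves by at most $4\eta$ at each of the $K$ nodes, and the final targets at the leaves are met exactly. ∎

**Remark 4.1.** Take hierarchical GPS on a given rational trace of $T$ slots, with $r(t)\le\bar r$, $w(t)=1/T$ and a rational target. By (2.4), each function $F(S,\cdot)$ that occurs is Lipschitz with constant $T\bar r$. We may therefore take $\eta=T\bar r/L$. All denominators divide $L^K$ times a common denominator of the data. Hence a tree and weights that match the target within $\varepsilon$ are found in time polynomial in $K$, $T$, $\bar r/\varepsilon$ and the length of the data.

For the queue of Section I no formula for $F$ is available, and none is needed. Suppose the arrivals have third moments, and let $\beta\ge E[\tau^3]$. The distributional identity for $\tau$ in Section III shows that $\beta$ can be taken polynomial in $1/(1-\rho)$ and $E[a_I(1)^3]$.

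**Theorem 4.2.** *Consider the queue of Section I with third moments and either kind of coin. There is a randomized algorithm that takes $\beta$, $\varepsilon,\delta\in(0,1)$, the rational load $\rho$, a rational target $x\in P(b)$, and independent sample cycles of the arriving work. With probability at least $1-\delta$ it returns a hierarchy whose equilibrium mean workloads $x^*$ satisfy $\|x^*-x\|_1\le\varepsilon$. The number of cycles and the running time are polynomial in $K$, $\beta$, $1/\varepsilon$, $\log(1/\delta)$ and the length of the data.*

**Proof.** Put

$$\gamma:=\frac{\varepsilon}{30K},\quad L:=\Big\lceil\frac\beta\gamma\Big\rceil,\quad \Lambda:=\big(8(K+1)(L+1)\big)^{K+1},\quad M:=\Big\lceil \frac{L^4}{\gamma^2}\log\frac{2\Lambda}{\delta}\Big\rceil .$$

Take $M$ cycles and discard those longer than $L$. Concatenate the others, give each of their slots the weight $(1-\rho)/M$, and attach the uniform draws. The draws are generated when first needed and then kept. With the draws fixed, this is a deterministic system, whose quantities we mark with a hat. Theorem 4.1 applies to it, since its proof does not use continuity in $q$.

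Fix a grid hierarchy $H$ and a set $R$. The performance $\hat x_R(H)$ is an average of $M$ i.i.d. variables with values in $[0,L^2]$. Their mean differs from the true value $x_R(H)$ by at most

$$E[\tau^2\mathbf 1(\tau>L)]\le\beta/L\le\gamma.$$

There are at most $(K+1)!\,4^K(L+1)^K2^{K+1}\le\Lambda$ pairs $(H,R)$. By Hoeffding's inequality, with probability at least $1-\delta$,

$$|\hat x_R(H)-x_R(H)|\le2\gamma\qquad\text{for all }H\text{ and }R. \tag{4.2}$$

Assume (4.2) from now on.

Raising one bias by $1/L$ alters a cycle only if one of $\tau$ draws falls in an interval of length $1/L$. The draws are independent of $\tau$, so $x_R(H)$ changes by at most $E[\tau^3]/L\le\gamma$. By (4.2), the sample system satisfies the hypothesis of Theorem 4.1 with $\eta=5\gamma$.

Inequality (4.2) also gives $|\hat b(R)-b(R)|\le2\gamma$ for all $R$. By (E1) and (E2) we can compute $y\in P(\hat b)$ with $\sum_k(y_k-x_k)^+\le2\gamma$. Since $|y_I-x_I|\le2\gamma$, we have $\|y-x\|_1\le6\gamma$.

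Run the procedure on the sample system with target $y$, and let $H$ be the output. Then $\|\hat x(H)-y\|_1\le20K\gamma$. Applying (4.2) to the set where $\hat x_k(H)>x_k(H)$ and to its complement gives $\|\hat x(H)-x(H)\|_1\le4\gamma$. The total error is at most $(20K+10)\gamma\le\varepsilon$.

Each evaluation is a simulation of at most $ML$ slots. By (E2), all numbers are multiples of a fixed common denominator's inverse. The running time is therefore polynomial. ∎

**Remark 4.2.** For rational data, (3.3) and (E2) give a separation routine for (3.4), which is then solved in polynomial time by the ellipsoid method. Theorem 4.2 turns its solution into a policy. The cost ($j=0$) exceeds the optimum, and the $j$th constraint is exceeded, by at most $\varepsilon\max_kc_{jk}\mu_k$. This approximate policy may have more than $m$ biases different from 1.

## V. NETWORKS OF QUEUES

In a network, the service offered to a group depends on what the other groups did at other stations, and Theorem 2.3 is not available. Under a common draw, however, the comparison can be replaced by an identity.

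Consider finitely many stations. In slot $t$, each station $j$ ranks its customers by some priority order of the classes. The customer of rank $i$ is sent to $\xi(t,j,i)$, which is a station (possibly $j$ itself) or the exit. Then finitely many external customers arrive. The variables $\xi$, the arrivals and the weights $w(t)$ have an arbitrary joint distribution, which does not depend on the orders used.

Performance is now $x_k:=E[\sum_tw(t)N_k(t)]$, where $N_k(t)$ counts the class-$k$ customers in the whole network. Induction on $t$ gives the following *merging property*. Suppose the classes are partitioned into blocks, and each block is consecutive in every order used. Then the number of customers of each block at each station depends only on the induced orders of the blocks.

In particular, the value $b(S)$ of $x_S$ when $S$ is always ranked first is well defined, and $x_I=b(I)$ for all orders. We run a hierarchy at all stations with the same tree and the same biases. Station $j$ uses its own common draw $U_j(t)$, independent of everything else.

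**Theorem 5.1.** *If $b(I)<\infty$, every $x\in P(b)$ is the performance of such a hierarchy. It can be chosen with property a) of Theorem 3.1.*

**Proof.** We grow a tree whose leaves are blocks of classes. By the merging property, each leaf has a well-defined performance, which later splits do not change.

For a leaf $J$ and $\emptyset\ne R\subsetneq J$, let $F_J(R,q)$ be the performance of $R$ when $J$ is split into $R$ and $J\setminus R$ with bias $q$. It is unaffected by splits of other leaves. It is continuous in $q$ by dominated convergence, since almost surely no draw equals $q$.

We maintain two properties. Each leaf $J$ has performance $x_J$. Each leaf $J$ with $|J|\ge2$ has a number $p_J$ such that

$$h_J(p_J)\ge0,\qquad\text{where }\ h_J(q):=\min_{\emptyset\ne R\subsetneq J}\big(x_R-F_J(R,q)\big).$$

Both hold for the single leaf $I$, with $p_I=1$.

Take a leaf $J$ with $|J|\ge2$. The splits $(R,1)$ and $(J\setminus R,0)$ are the same policy, so

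$$F_J(R,1)+F_J(J\setminus R,0)=x_J.$$

Hence $h_J(0)+h_J(1)\le0$. Together with $h_J(p_J)\ge0$, this shows that $h_J$ has a zero $q$. Let $S$ attain the minimum at $q$, and split $J$ by $(S,q)$. The new leaves have performances $x_S$ and $x_{J\setminus S}$.

We claim that $p=q$ serves for both new leaves. Suppose $S$ is split further by $(R,q)$. The blocks $R$, $S\setminus R$, $J\setminus S$ then appear in this order when $U_j(t)\le q$, and in the reverse order otherwise. Merging the last two blocks gives

$$F_S(R,q)=F_J(R,q)\le x_R.$$

Suppose instead that $J\setminus S$ is split by $(R,q)$. The blocks $S$, $R$, $J\setminus(S\cup R)$ behave in the same way. Merging the first two gives

$$x_S+F_{J\setminus S}(R,q)=F_J(S\cup R,q)\le x_S+x_R.$$

This proves the claim, and after $K$ splits we are done.

For a), begin with the splits $(S_{l-1},1),\dots,(S_1,1)$. They are permitted because $F_{S_i}(R,1)=b(R)$ at each of these nodes. ∎

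Now let station $j$ have $s_j$ servers, each completing a service with probability $\mu_j$ per slot. Routing is Markovian. Service and routing do not depend on the class, and the arrays of external arrivals are i.i.d. from slot to slot. The network starts empty.

We call the network *stable* if, under nonidling service, the Markov chain of station populations returns to the empty state in finite mean time and has a finite equilibrium mean. In (1.2) we admit all preemptive, centralized, history-dependent policies. The conservation law in the next proof is that of Ross and Yao [16], adapted to this model.

**Theorem 5.2.** *Suppose that this network is stable and that some policy meets the $m$ constraints. Then (1.2) is solved by a hierarchy with at most $m$ biases different from 1, run independently at every station.*

**Proof.** The network has the above form, with $\xi(t,j,i)=j$ for $i>s_j$. Let $\tau$ be the return time to the empty state and take $w(t)=\mathbf 1(t\le\tau)/E[\tau]$. Performance then means equilibrium mean population.

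Fix a policy and a set $S$. Let the customers of $S$ in service at station $j$ in slot $t$ use the first few of the independent Bernoulli$(\mu_j)$ variables $B(t,j,1),B(t,j,2),\dots$. Route their successive completions at $j$ by a fixed i.i.d. list. Other customers use separate variables. This construction gives the correct law.

Let $D_j(t)$ and $V_j(t)$ count the completions and the arrivals of $S$ at station $j$ before slot $t$. Then $V_j(t)$ is a nondecreasing function of the $D_i(t)$, and

$$D_j(t+1)\le D_j(t)+\sum_{i\le\min\{s_j,\ V_j(t)-D_j(t)\}}B(t,j,i).$$

Equality holds when $S$ is ranked first. The right side is nondecreasing in both $D_j(t)$ and $V_j(t)$. By induction, ranking $S$ first maximizes every $D_j(t)$. It therefore maximizes the number of exits of $S$ and minimizes $N_S(t)$. Consequently

$$\liminf_t\ t^{-1}\sum_{s\le t}E[N_S(s)]\ge b(S)$$

for every policy.

Let $x$ be the performance of a static order that begins with $R\cap S$, $R\setminus S$, $S\setminus R$. Then

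$$b(R\cup S)+b(R\cap S)=x_{R\cup S}+x_{R\cap S}=x_R+x_S\ge b(R)+b(S),$$

so $b$ is supermodular. The first two paragraphs of the proof of Theorem 3.2 now apply. One omits the factors $\mu_k$ and uses Theorem 5.1 in place of Theorem 3.1. ∎

## APPENDIX

With nonpreemptive, class-dependent service times, the workload of a group depends on the order used inside it. The preceding constructions then fail. A tree of coins still suffices if each coin reverses a whole subtree, but the proof gives no algorithm.

A *lottery* is a probability distribution on the orders of $I$. A *mirror lottery* is given by an ordered binary tree with leaf set $I$ and an independent biased coin at each internal node. Each node whose coin shows tails has its subtree replaced by the mirror image. These operations commute. The leaves are then read from left to right.

**Theorem A.1.** *Let $\Phi$ be a continuous map from lotteries to $\mathbf R^I$. Suppose that $\Phi_S(\nu)=b(S)$ whenever $S$ is $\nu$-almost surely an initial segment of the order, including $S=I$. Then every $x\in P(b)$ equals $\Phi(\nu)$ for some mirror lottery $\nu$.*

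**Proof.** We use chains with coefficients mod 2. The cubes below are those of the blow-up complexes of Davis, Januszkiewicz and Scott [5].

Let $\pi=(J_1,\dots,J_l)$ be an ordered partition of $I$, and choose an unordered binary tree on each block. List the blocks in order and use a mirror lottery within each. As the biases vary, we obtain a cube of lotteries of dimension $K+1-l$. Changing the planar drawing of a tree only replaces some biases $q$ by $1-q$. After barycentric subdivision, the cube is therefore a well-defined singular chain. Let $c_\pi$ be the sum of these chains over all choices of trees.

A facet of a cube is obtained by fixing one coin. Suppose its node is not a root. Then the two subtrees of this node and the subtree of its sibling always appear in one order $A,B,C$ or in its reverse. This facet belongs to exactly two cubes, those with the bracketings $((A,B),C)$ and $(A,(B,C))$. Such facets cancel.

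If the node is a root, fixing the coin divides its block into two ordered blocks. Hence

$$\partial c_\pi=\sum_{\pi'}c_{\pi'}, \tag{a.1}$$

where $\pi'$ runs over the ordered partitions obtained by dividing one block of $\pi$ in two.

Let $\Pi$ be the permutohedron, centered in the hyperplane $H=\{y:y_I=0\}$. Let $\Pi_\pi$ be its face on which earlier blocks of $\pi$ have smaller coordinates. These faces satisfy the same boundary relation (a.1). Thus $\Pi_\pi\mapsto(\Phi-x)(c_\pi)$ is a chain map into $H$.

Suppose that no mirror lottery attains $x$. The lotteries in $c_{(I)}$ and its faces are mirror lotteries, so the chain map avoids $0$. For $l\ge2$, both $\Pi_\pi$ and $(\Phi-x)(c_\pi)$ lie in

$$Q_\pi:=\{y\in H\setminus\{0\}:\ y_{J_1\cup\dots\cup J_i}\le0\ \text{ for all } i<l\},$$

because $x_S\ge b(S)$ for all $S$. We have $Q_{\pi'}\subseteq Q_\pi$ when $\pi'$ refines $\pi$. Each $Q_\pi$ is contractible along line segments to any $e\in Q_\pi$ with $-e\notin Q_\pi$.

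By the acyclic carrier theorem [12, §13], the cycles $\partial\Pi$ and $(\Phi-x)(\partial c_{(I)})$ are homologous in $H\setminus\{0\}$. The first is nonzero in reduced homology. The second bounds $(\Phi-x)(c_{(I)})$ in $H\setminus\{0\}$. This is a contradiction. ∎

Consider now the nonpreemptive M/G/1 queue with independent Poisson arrivals, class-dependent service times with finite second moments, and load below one. Let $x_k$ be the load of class $k$ times its mean waiting time. It is known that the vectors achieved by nonidling, nonanticipative policies form a polytope $P(b)$, and that $x_S=b(S)$ whenever $S$ has priority [7], [18].

Let $\Phi(\nu)$ be the performance when an order is drawn from $\nu$ at each start of service. The length of a busy period and the number of customers it serves do not depend on $\nu$. Their product is integrable and bounds the total waiting time in that period. So $\Phi$ is continuous by dominated convergence. By Theorem A.1, every achievable vector of mean waiting times is attained by a mirror lottery with $K$ coins. This extends the two-class result of [9] to any number of classes.
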